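\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title[Monotone functionals of product measures]{Monotone functionals of product measures: a converse theorem, embeddings in $L_p$ and Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Consider i.i.d. symmetric random vectors in $\R^d$ whose characteristic function is positive and, on every ray, log-convex (or log-concave) in the squared radius. Malliaris showed that $a\mapsto\E h(\sum\sqrt{a_i}X_i)$ is Schur monotone for positive definite $h$, and deduced sharp vector Khinchin inequalities. We find all even $h$ of tempered growth for which this monotonicity holds for every such law with a Schwartz density. For $p>-d$, $p\neq2$, it follows that the $p$-th moments of a quasi-norm obey the Khinchin inequalities for all these laws exactly when $p\le4$ and the space embeds in $L_p$. The case $p=-1$ characterizes intersection bodies. Gaussian mixtures alone behave differently. For every $p<2$ and all large $d$, we construct a norm that obeys the inequalities for all Gaussian mixtures of finite variance, yet lies at Banach--Mazur distance at least $d^{c(p)}$ from every space that embeds in $L_p$.
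\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Let $X_1,\ldots,X_n$ be independent copies of a symmetric random vector $X$ in $\R^d$, with characteristic function $\varphi_X(\xi)=\E e^{i\ip{\xi}{X}}$. For $a$ in the simplex $\Delta^{n-1}=\{a\in[0,1]^n:\sum a_i=1\}$ and $h:\R^d\to\R$, put
\[
S_a=\sqrt{a_1}X_1+\cdots+\sqrt{a_n}X_n,\qquad H_X(a)=\E h(S_a).
\]
Many sharp inequalities express the Schur monotonicity of $H_X$. One way to obtain it is to show that $r\mapsto\varphi_X(\sqrt r\xi)$ is log-convex. Koldobsky \cite{Kol98} used this for sections of $\ell_p^n$-balls, and Barthe and Naor \cite{BN} for their projections. The condition holds for Gaussian mixtures, for which Eskenazis, Nayar and Tkocz \cite{ENT} compared, on the line, the moments of every order $p>-1$.

Malliaris \cite[Theorem 3.3]{Mal} isolated the general principle. If $h$ is positive definite, then $H_X$ is log-convex when the functions $r\mapsto\varphi_X(\sqrt r\xi)$ are log-convex, and Schur concave when they are log-concave. To state his application to moments, let $K$ be a symmetric star body and write $\|X\|_{K,p}=(\E\|X\|_K^p)^{1/p}$, the geometric mean being used for $p=0$. Let $G_X$ be the centered Gaussian vector with the covariance of $X$. If $(\R^d,\|\cdot\|_K)$ embeds in $L_p$, where $p\in(-d,0)\cup(0,2)$, then in the log-convex case, under integrability assumptions,
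\begin{equation}\label{khin}
\|X\|_{K,p}\le\|S_a\|_{K,p}\le\|G_X\|_{K,p}\qquad\text{for all $n$ and all }a\in\Delta^{n-1};
\end{equation}
see \cite[Corollary 4.7]{Mal}. The three vectors have the same covariance, so these are Khinchin inequalities with optimal constants.

It is shown in \cite{Mal} that the assumption on the law of $X$ is necessary if all positive definite $h$ are allowed. We are interested in the other assumption.

\textit{Question.} Which functions $h$, and which bodies $K$, give monotonicity for all laws satisfying the Fourier condition? Can they be recognized by testing on Gaussian mixtures only?

The closest precedent that we know is the theorem of Baernstein and Culverhouse \cite{BC}, which identifies bisubharmonicity as the right condition on $h$ for sums of vectors uniform on spheres. It is not clear in advance that the answer here should be a positivity property of $\hat h$. Only characteristic functions of a special shape are available as test functions, and few examples are known in the log-concave case (see \cite[Section 4.4]{Mal}).

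\subsection{Main results and organization}
Let $\F_+^d$ (resp. $\F_-^d$) be the class of random vectors $X$ in $\R^d$ that have an even Schwartz density, satisfy $\varphi_X>0$, and for which $r\mapsto\varphi_X(\sqrt r\xi)$ is log-convex (resp. log-concave) on $[0,\infty)$ for every $\xi$. A Borel function $h$ has \emph{tempered growth} if $\int|h(x)|(1+|x|)^{-m}dx<\infty$ for some $m$. By a \emph{form} we mean a real homogeneous polynomial.

\begin{theorem}\label{thmh}
Let $h:\R^d\to\R$ be even and of tempered growth. The following are equivalent.
\begin{enumerate}
\item[(i)] The distribution $P\hat h$ is positive for every non-negative form $P$ of degree four.
\item[(ii)] $H_X$ is convex on $\Delta^{n-1}$ for all $n$ and all $X\in\F^d_+$.
\item[(iii)] $\E h\big(\frac{X_1+X_2}{\sqrt2}\big)\le\E h(X)$ for all $X\in\F^d_+$.
\item[(iv)] $\E h(G_X)\le\E h(X)$ for all $X\in\F_+^d$.
\end{enumerate}
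They are also equivalent to each of the statements obtained from \textup{(ii)--(iv)} by replacing $\F^d_+$ with $\F^d_-$, convexity with Schur concavity, and $\le$ with $\ge$. For bounded continuous $h$, they hold if and only if $h$ is the sum of a constant and a positive definite function.
\end{theorem}

For powers of a quasi-norm this determines both the admissible bodies and the admissible exponents.

\begin{theorem}\label{thmK}
Let $K\subset\R^d$ be a symmetric star body.
\begin{enumerate}
\item[(a)] For $-d<p<2$, the inequalities \eqref{khin} hold for all $X\in\F_+^d$ if and only if $(\R^d,\|\cdot\|_K)$ embeds in $L_p$.
\item[(b)] For $p>2$, the reversed inequalities hold for all $X\in\F_+^d$ if and only if $p\le4$ and $(\R^d,\|\cdot\|_K)$ embeds in $L_p$.
\end{enumerate}
Either one of the two inequalities suffices for the ``only if'' parts. The same statements hold for $\F_-^d$, with all the moment inequalities reversed.
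\end{theorem}

Thus \eqref{khin} with $p=-1$ characterizes intersection bodies. By the solution of the Busemann--Petty problem (see \cite{GKS,Kol05}), it holds for all norms on $\R^d$ and all $X\in\F^d_+$ when $2\le d\le4$, and fails for some norm when $d\ge5$. For $d=1$, the range $p\in(-1,2]$ of \cite[Corollary 3.7]{Mal} extends to $(-1,4]$ and no further.

The second question has a negative answer, even up to isomorphism. Write $G_A$ for a centered Gaussian vector with covariance matrix $A$. As in \cite{EG}, a \emph{Gaussian mixture} is a vector $\mathbf A^{1/2}Z$, where $Z$ is standard Gaussian and $\mathbf A$ is an independent random positive definite matrix.

\begin{theorem}\label{thmG}
For every real $p<2$ there are $c(p)>0$ and $d_0(p)$ such that, for each $d\ge d_0(p)$, some symmetric convex body $K\subset\R^d$ has the following properties.
\begin{enumerate}
\item[(a)] The function $A\mapsto\|G_A\|_{K,p}^2$ is concave on positive definite matrices, and \eqref{khin} holds for every Gaussian mixture $X$ with finite second moment.
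\item[(b)] $K$ is at Banach--Mazur distance at least $d^{c(p)}$ from every symmetric star body $L$ for which $(\R^d,\|\cdot\|_L)$ embeds in $L_p$.
\end{enumerate}
\end{theorem}

Section \ref{prelim} collects the known results that we use. In Section \ref{converse} we construct members of $\F_\pm^d$ with a prescribed first non-Gaussian cumulant, and prove Theorems \ref{thmh} and \ref{thmK}. Theorem \ref{thmG} is proved in Section \ref{mixtures}. The last section treats the weights $a_i^{1/q}$ for $q<2$, and shows that cotype $2$ does not suffice for a renorming as in Theorem \ref{thmG}(a) with $p=1$.

\section{Preliminary notions}\label{prelim}

The Euclidean norm is $|\cdot|$, the Schwartz space is $\mathcal S$, and $\gamma_s$ is the density of $\sqrt sZ$. We write $a\prec b$ if $a$ is a convex combination of permutations of $b$. A function is Schur convex (resp. concave) if it is increasing (resp. decreasing) for this order. A permutation invariant convex function is Schur convex.

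\subsection{Positive distributions}
We normalize the Fourier transform so that formally $h(x)=\int e^{i\ip{x}{\xi}}\hat h(d\xi)$. Then $\E h(X)=\ip{\hat h}{\varphi_X}$ whenever $X$ has a Schwartz density. Recall that a positive distribution is a Radon measure. Condition (i) of Theorem \ref{thmh} is a relative of the conditional positive definiteness of \cite[Chapter II]{GV}.

Fix an even $\chi\in C_c^\infty(\R^d)$ with $0\le\chi\le1$ and $\chi=1$ near $0$, and let $\chi_\delta=\chi(\cdot/\delta)$.

\begin{lemma}\label{bounded}
If $h$ is even, bounded and continuous, and $\hat h\ge0$ on $\R^d\setminus\{0\}$, then $h$ is the sum of a constant and a positive definite function.
\end{lemma}
\begin{proof}
Define $h_\delta$ by $\hat h_\delta=\chi_\delta\hat h$. Then $h-h_\delta$ is positive definite. Also, $h_\delta$ is the convolution of $h$ with $\delta^dk(\delta\,\cdot)$ for a fixed $k\in\mathcal S$. So the $h_\delta$ are uniformly bounded and have gradient $O(\delta)$. Along some sequence $\delta\to0$ they converge pointwise to a constant.
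\end{proof}

\subsection{Embeddings in $L_p$}
For $p>-d$, $p\ne2$, let $h_{K,p}(x)=\omega_p(\|x\|_K)$, where
\[
\omega_p(s)=s^p\quad(p<0\text{ or }p>2),\qquad\omega_0(s)=-\log s,\qquad\omega_p(s)=-s^p\quad(0<p<2).
\]
Then $\E h_{K,p}(X)=\omega_p(\|X\|_{K,p})$, and $\omega_p$ is decreasing for $p<2$ and increasing for $p>2$.

For $p>0$, the space $(\R^d,\|\cdot\|_K)$ embeds in $L_p$ if $\|x\|_K^p=\int|\ip{x}{u}|^p\nu(du)$ for a finite measure $\nu$ on the sphere. For $p<0$ this means that $\hat h_{K,p}\ge0$, and for $p=0$ the notion is that of \cite{KKYY}. We use the following facts from \cite[Chapters 4 and 6]{Kol05} and, for $p=0$, from \cite{KKYY}.
\begin{enumerate}
\item[(E1)] For $0\le p<4$, $p\neq2$, the space embeds in $L_p$ if and only if $\hat h_{K,p}\ge0$ on $\R^d\setminus\{0\}$.
\item[(E2)] For $d\ge2$, it embeds in $L_{-1}$ if and only if $K$ is an intersection body, that is, a radial limit of intersection bodies of star bodies.
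\item[(E3)] For $d\ge2$, if it embeds in $L_p$ for some $p\in[0,2]$, then it embeds in $L_{-1}$.
\end{enumerate}

\subsection{Ball's bodies}\label{ballbodies}
Fix $p<2$. For a continuous function $u$ decreasing from $1$ to $0$ on $[0,\infty)$, let $\tau$ be a random variable with $\mathbb P(\tau>t)=u(t)$. Set $\mathcal N(u)=(\E\tau^{-p})^{1/p}$, again with the geometric mean for $p=0$. This is finite and positive if $u$ decays exponentially and $u(t)=1-O(t^s)$ at $0$ for some $s>\max(p,0)$. We have
\begin{equation}\label{Nprop}
u_1\le u_2\ \Longrightarrow\ \mathcal N(u_1)\ge\mathcal N(u_2),\qquad\mathcal N(u(s\,\cdot))=s\,\mathcal N(u).
\end{equation}
Integration by parts gives, with $c_p=|p|$ for $p\ne0$ and $c_0=1$,
\begin{equation}\label{Nint}
\omega_p(\mathcal N(u))=\omega_p(1)+c_p\int_0^\infty\big(u(t)-\mathbf 1_{\{t<1\}}\big)t^{-p-1}dt.
\end{equation}

If $g$ is smooth, even, integrable and log-concave on $\R^d$, with $g(0)=1$, then $x\mapsto\mathcal N(t\mapsto g(tx))$ is a norm. For $p<1$ this is \cite[Theorem 1]{Lan}, where the parameter is our $-p$. The range $p\le0$ goes back to Ball \cite{Ba88} and Gardner and Zhang \cite{GZ}, and $0<p<1$ is due to Langharst. For $1\le p<2$ it follows from Minkowski's inequality, because $1/\tau$ has the law of $\|x\|_{\{g\ge U\}}$ with $U$ uniform on $(0,1)$.

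\subsection{Kashin bases}\label{kashin}
There is an absolute constant $\kappa\in(0,1)$ such that, for all large $d$, one can find two orthonormal bases of $\R^d$ whose union $v_1,\ldots,v_{2d}$ satisfies
\begin{gather}
|\ip{v_i}{v_j}|\le\mu:=d^{-1/3}\qquad(i\ne j),\label{incoh}\\
\#\big\{j:\ip{v_j}{\xi}^2\ge\kappa|\xi|^2/d\big\}\ge2\kappa d\qquad(\xi\in\R^d).\label{spread}
\end{gather}
Indeed, take the standard basis and a Haar distributed rotation of it. By concentration on the sphere, \eqref{incoh} fails with probability at most $2d^2e^{-d^{1/3}/2}$. By Kashin's theorem \cite{Kas}, with probability at least $1/2$ one has $\sum_j|\ip{v_j}{\xi}|\ge c\sqrt d|\xi|$ for all $\xi$ (see the averaging proof in \cite[Lecture 4]{Ba97}). Since $\sum_j\ip{v_j}{\xi}^2=2|\xi|^2$, the Paley--Zygmund inequality then gives \eqref{spread}.

\section{The converse theorem}\label{converse}

\subsection{Examples with a prescribed cumulant}
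Testing on small perturbations of a Gaussian is a familiar device; see for instance \cite{MNT}. Here the perturbation has to remain a probability density, and it has to satisfy the Fourier condition on the whole of every ray.

\begin{proposition}\label{examples}
Let $P\ge0$ be a form of degree $2k\ge4$ on $\R^d$. For each choice of sign there are $\eps,\sigma>0$ and $Y\in\F^d_\pm$ such that
\[
\varphi_Y(\xi)=e^{-\sigma|\xi|^2/2}R(\xi),\qquad R(\xi)=1\pm\eps P(\xi)+O(|\xi|^{2k+2})\quad(\xi\to0),
\]
where $R$ is entire and $|R(z)|\le Ce^{C|z|^2}$ on $\mathbb C^d$ for some $C$.
\end{proposition}

\begin{proof}
For a unit vector $\theta$ write $\eta=\eps P(\theta)$. This is non-negative, and small uniformly in $\theta$ when $\eps$ is small.

\emph{The log-convex case.} Let $u(r)=\frac12(e^r-1)^k(e^r+e^{r/2})$. As $e^r-1=r\int_0^1e^{tr}dt$, we have $u(r)=r^kw(r)$, where $w(r)=\int e^{tr}\nu(dt)$ for a probability measure $\nu$ on $[\frac12,k+1]$. Put
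\[
R(\xi)=1+\eps P(\xi)w(|\xi|^2),\qquad\sigma=2k+4.
\]
The candidate for the density of $Y$ is the even Schwartz function
\[
\gamma_\sigma+(-1)^k\eps\int P(\partial)\gamma_{\sigma-2t}\,\nu(dt),
\]
whose integral is $R(0)=1$. Since $\sigma-2t\in[2,\sigma-1]$, we have $|P(\partial)\gamma_{\sigma-2t}|\le C\gamma_\sigma$ uniformly in $t$. So the candidate is positive for small $\eps$.

On a ray, $R(\sqrt r\theta)=1+\eta u(r)$, which is log-convex provided that $u''+\eta(uu''-u'^2)\ge0$. The Taylor coefficients of $u$ are non-negative, so $u''\ge k(k-1)r^{k-2}$. Moreover
\[
(\log u)''=\frac{e^{-r/2}}{4(1+e^{-r/2})^2}-\frac{ke^{-r}}{(1-e^{-r})^2}
\]
is positive for $r$ beyond some $r_0$, which settles that range. On $[0,r_0]$ we have $u'^2\le Cr^{k-2}$, so the inequality holds there for small $\eta$.

\emph{The log-concave case.} Fix an even integer $m>k$, and let
\[
E(r)=\sum_{j=0}^m\frac{r^j}{j!},\qquad Q(\xi)=E(\xi_1^2+\cdots+\xi_d^2)-\eps P(\xi).
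\]
On a ray, $Q(\sqrt r\theta)=\rho(r):=E(r)-\eta r^k$, which is positive for $\eta\le1/k!$. A direct computation gives
\[
\rho'^2-\rho\rho''=\frac{r^{m-1}}{m!}\sum_{j=0}^{m-1}(m-j)\frac{r^j}{j!}+\eta D(r)+k\eta^2r^{2k-2},
\]
where $D=k(k-1)r^{k-2}E-2kr^{k-1}E'+r^kE''$. The polynomial $D$ is non-negative on some interval $[0,r_1]$ with $r_1>0$. Its degree is less than $2m-2$, so on $[r_1,\infty)$ the first term dominates $\eta|D|$ for small $\eta$. Thus $\rho$ is log-concave.

As $m$ is even, Taylor's formula gives $E(-s)\ge e^{-s}>0$ for $s\ge0$, and so $E(-s)\ge2c(1+s)^m$ for some $c>0$. For small $\eps$, therefore, $Q(iy)\ge c(1+|y|^2)^m$ for $y\in\R^d$. By a shift of contour, Fourier inversion of $Q(\xi)e^{-\Lambda|\xi|^2/2}$ produces the function
\[
\gamma_\Lambda(x)\,\E Q\Big(iy+\frac Z{\sqrt\Lambda}\Big)=\gamma_\Lambda(x)\sum_{j=0}^m\frac{(\Delta^jQ)(iy)}{(2\Lambda)^jj!},\qquad y=\frac x\Lambda.
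\]
All terms are real, and those with $j\ge1$ add up to at most $C\Lambda^{-1}(1+|y|^2)^m$ in absolute value. So this function is a probability density for large $\Lambda$. Take $\sigma=\Lambda-2$ and $R(\xi)=e^{-|\xi|^2}Q(\xi)$.
\end{proof}

In particular, $P=|\xi|^4$ gives rotation invariant non-Gaussian members of $\F_-^d$ in every dimension.

\subsection{General functionals}

\begin{lemma}\label{flat}
Suppose that $h$ satisfies \textup{(i)}. If $\zeta\in\mathcal S$ is non-negative and $\zeta(\xi)=O(|\xi|^4)$ at $0$, then $\ip{\hat h}{\zeta}\ge0$.
\end{lemma}
\begin{proof}
The choice $P=|\xi|^4$ shows that $\hat h\ge0$ off the origin. Every monomial $\xi^\alpha$ of degree four is a difference of non-negative forms, so $\xi^\alpha\hat h$ is a signed Radon measure. By Taylor's formula, $\zeta=P+\sum_{|\alpha|=4}\xi^\alpha R_\alpha$, where $P\ge0$ is a quartic form and the $R_\alpha$ are smooth and vanish at $0$. Now
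\[
\ip{\hat h}{\zeta}=\ip{\hat h}{(1-\chi_\delta)\zeta}+\ip{P\hat h}{\chi_\delta}+\sum_{|\alpha|=4}\ip{\xi^\alpha\hat h}{R_\alpha\chi_\delta}.
\]
The first two terms are non-negative, and the last one tends to $0$ with $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmh}]
Assume (i). We start from the pointwise comparisons used in \cite{Mal}. If $X\in\F_+^d$, then $\varphi_{S_a}(\xi)=\prod_i\varphi_X(\sqrt{a_i}\xi)$ is log-convex, hence convex, in $a$. Also $\varphi_X\ge\varphi_{G_X}$, because $\log\varphi_X(\sqrt r\xi)$ lies above its tangent at $r=0$. If $X\in\F^d_-$, then $\varphi_{S_a}(\xi)$ is Schur concave in $a$, and $\varphi_X\le\varphi_{G_X}$. All these characteristic functions are in $\mathcal S$ and equal $1-\frac12\E\ip{X}{\xi}^2+O(|\xi|^4)$. So Lemma \ref{flat} applies to the difference of the two sides of each pointwise inequality. This proves (ii), (iv) and their versions for $\F_-^d$. In both classes, (ii) implies (iii).

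Conversely, assume (iii) or (iv) for one of the two classes. Fix $t>0$ and a form $P\ge0$ of degree $2k\ge4$, and take $Y$ in that class from Proposition \ref{examples}. Let $g(\xi)=e^{-t|\xi|^2/2}$. For small $s>0$, the vector $X=sY+\sqrt{t-\sigma s^2}\,Z$, with $Z$ independent of $Y$, is in the same class. The characteristic functions of $X$, $(X_1+X_2)/\sqrt2$ and $G_X$ are
\[
g(\xi)R(s\xi),\qquad g(\xi)R(s\xi/\sqrt2)^2,\qquad g(\xi).
\]
On $\mathbb C^d$ we have $|R(z)-1\mp\eps P(z)|\le C|z|^{2k+2}e^{C|z|^2}$. By Cauchy's estimates, $s^{-2k}(R(s\,\cdot)-1)g\to\pm\eps Pg$ in $\mathcal S$ as $s\to0$. The same applies to $R(\cdot/\sqrt2)^2$, with limit $\pm2^{1-k}\eps Pg$. Consequently
\begin{align*}
\E h(X)-\E h(G_X)&=\pm\eps s^{2k}\ip{\hat h}{Pg}+o(s^{2k}),\\
\E h(X)-\E h\Big(\frac{X_1+X_2}{\sqrt2}\Big)&=\pm(1-2^{1-k})\eps s^{2k}\ip{\hat h}{Pg}+o(s^{2k}).
\end{align*}
Each of the four hypotheses therefore gives
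\begin{equation}\label{forms}
\ip{\hat h}{Pe^{-t|\xi|^2/2}}\ge0\qquad\text{for all $t>0$ and all forms $P\ge0$ of degree at least four.}
\end{equation}

Now let $P\ge0$ be quartic and $y\in\R^d$. Apply \eqref{forms} to the forms $P(\xi)(t\ip{\xi}{y})^{2j}/(2j)!$ and sum over $j\ge0$. After multiplication by the Gaussian the series converges in $\mathcal S$, so
\[
\ip{P\hat h}{\cosh(t\ip{\xi}{y})e^{-t|\xi|^2/2}}\ge0.
\]
Since $P\hat h$ is even, this says that $\big((P\hat h)*\gamma_{1/t}\big)(y)\ge0$. Letting $t\to\infty$ yields (i).

Finally, let $h$ be bounded and continuous. If (i) holds, Lemma \ref{bounded} applies. The reverse implication follows from Bochner's theorem, since $P\delta_0=0$.
\end{proof}

\subsection{Moments of quasi-norms}

\begin{proof}[Proof of Theorem \ref{thmK}]
Let $h=h_{K,p}$. For $\F_+^d$ the inequalities in question read $\E h(G_X)\le\E h(S_a)\le\E h(X)$, and for $\F_-^d$ they are the opposite ones. The vector $S_a$ belongs to the same class as $X$ and has the same covariance. So, by Theorem \ref{thmh}, each of these inequalities holds throughout its class exactly when $h$ satisfies (i). For a quartic form $P$, the distribution $P\hat h$ is the Fourier transform of $P(\partial)h$, and is therefore homogeneous of degree $4-p-d$. This includes the case $p=0$.

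\emph{Case $p<4$.} A homogeneous distribution $T$ of degree greater than $-d$ that is positive off the origin is positive on $\R^d$. Indeed, summation over dyadic shells shows that its restriction to $\R^d\setminus\{0\}$ has finite mass near $0$. The difference between $T$ and this measure is supported at $0$ and homogeneous of degree greater than $-d$, so it vanishes. Applied to $P\hat h$, this shows that (i) is equivalent to the positivity of $\hat h$ off the origin. For $p\ge0$ we conclude by (E1). For $p<0$ we apply the same observation to $\hat h$, whose degree is $-p-d$.

\emph{Case $p>4$.} Suppose that (i) holds. For a quartic form $P\ge0$, the Radon measure $P\hat h$ gives mass $C_Pr^{4-p}$ to the centered ball of radius $r$. Since this mass is non-decreasing in $r$, we have $C_P=0$. Non-negative quartic forms span all quartic forms, so all fourth derivatives of $h$ vanish. This is impossible.

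\emph{Case $p=4$.} The same argument shows that under (i) each $P\hat h$ is a multiple of $\delta_0$. Thus (i) holds if and only if $h$ is a quartic form with $P(\partial)h\ge0$ for all quartic forms $P\ge0$. The pairing $(P,h)\mapsto P(\partial)h$ is non-degenerate, and $P(\partial)\ip{x}{u}^4=24P(u)$. By the bipolar theorem, the condition means that $h$ lies in the closed convex cone generated by the forms $\ip{x}{u}^4$. This cone consists of the integrals $\int\ip{x}{u}^4\nu(du)$, so the condition is embeddability in $L_4$.
\end{proof}

\begin{remark}
For $0<p\le4$, the ``if'' parts of Theorem \ref{thmK} do not require a density. The condition on $\varphi_X$ and $\E|X|^{\max(p,2)}<\infty$ are enough. To see this, apply to the marginals of $S_a$ the classical formula (cf. \cite{Haa})
\[
\omega_p(|t|)=C_p\int_0^\infty\big(\cos st-1+\tfrac12s^2t^2\mathbf 1_{\{p>2\}}\big)s^{-p-1}ds,\qquad C_p>0,\quad p\in(0,2)\cup(2,4),
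\]
and let $p\uparrow4$ for the endpoint.
\end{remark}

\section{Gaussian mixtures}\label{mixtures}

For a function $f$ let $\Phi_f(A)=\E f(G_A)$, where $A$ is positive definite. If $f\in\mathcal S$ is positive definite, then $\Phi_f(A)=\int e^{-\ip{A\xi}{\xi}/2}\hat f(d\xi)$ is convex. We construct a function $f$ that is far from being positive definite, but for which $\Phi_f$ is still convex.

The function imitates the characteristic function of a random vector that is approximately sparse in two Kashin bases at once. By \eqref{spread}, no such vector exists. However, a given covariance matrix has a noticeable share of its trace in only a few of the directions $v_j$, and by \eqref{incoh} these few directions are almost orthonormal. So, near each $A$, we can compare $f$ with a true characteristic function. The idea is akin to that of the pseudo-expectations in \cite{BBH}.

\subsection{An approximate characteristic function}
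Take $v_1,\ldots,v_{2d}$ and $\mu$ from Section \ref{kashin}. Let $\lambda\ge2$ satisfy $\beta:=\lambda^3\mu\le1$. In this subsection $C$ denotes absolute constants. Define
\[
\psi(t)=\frac{\lambda t^2}2-\frac{\log\cosh(\lambda t)}\lambda,\qquad\text{so that}\quad\psi''(t)=\lambda\tanh^2(\lambda t).
\]
We have $0\le\psi''(t)\le\min(\lambda,\lambda^3t^2)$, and
\begin{equation}\label{psi}
|\psi^{(i)}(t)|\le C\lambda^3|t|^{4-i}\quad(0\le i\le4),\qquad\psi^{(4)}(t)\ge-C\lambda^4|t|.
\end{equation}
The last bound holds because $\psi^{(4)}(0)=2\lambda^3>0$ and $|\psi^{(5)}|\le C\lambda^4$. For $J\subset[2d]=\{1,\ldots,2d\}$ put
\[
\Psi_J(x)=\sum_{j\in J}\psi(\ip{x}{v_j}),\qquad V_J(x)=\frac{\lambda+3}2|x|^2-\Psi_J(x),\qquad V(x)=V_{[2d]}(x)+\beta|x|^4.
\]

\begin{lemma}\label{V}
We have $\nabla^2V\ge3I$, and hence $V\ge\frac32|x|^2$. If $\lambda\mu\,\#J\le1$, then $V_J\ge|x|^2$ and $e^{-V_J}$ is positive definite.
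\end{lemma}
\begin{proof}
For $c_j\ge0$, the operator $\sum c_jv_j\otimes v_j$ has the same norm as the Gram matrix $(\sqrt{c_ic_j}\ip{v_i}{v_j})$. By \eqref{incoh}, this norm is at most $\max c_j+\mu\sum c_j$. With $c_j=\psi''(\ip{x}{v_j})$ we get $\nabla^2\Psi_{[2d]}\le(\lambda+2\beta|x|^2)I$. Since $\nabla^2|x|^4\ge4|x|^2I$, the first claim follows. Next,
\[
e^{-V_J(x)}=e^{-\ip{Qx}{x}/2}\prod_{j\in J}\big(\cosh\lambda\ip{x}{v_j}\big)^{-1/\lambda},\qquad Q=(\lambda+3)I-\lambda\sum_{j\in J}v_j\otimes v_j\ge2I.
\]
Every factor is positive definite. Indeed, $\cosh t=\prod_{k\ge1}\big(1+4t^2/((2k-1)\pi)^2\big)$, and $(1+t^2)^{-s}$ is a mixture of Gaussian functions for $s>0$.
\end{proof}

\begin{proposition}\label{key}
There is an absolute constant $C_0$ such that $\Phi_f$ is convex for
\[
f(x)=e^{-V(x)}+\eps e^{-|x|^2/2},\qquad\eps=\lambda^{C_0}\mu^{1/4}.
\]
\end{proposition}

\begin{proof}
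For a symmetric matrix $B$ let $D_B=\sum_{i,j}B_{ij}\partial_i\partial_j$. By the heat equation, the second derivative of $\Phi_f$ at $A$ in the direction $B$ is $\frac14\E D_B^2f(G_A)$. Fix $A$ and $B\ne0$, and set
\[
R=(I+A)^{-1/2},\qquad\Sigma=I-R^2,\qquad T=\tr\Sigma,\qquad M=RBR,\qquad N=RMR.
\]
Normalize $B$ so that $(\tr M)^2+2\|M\|_{HS}^2=1$. Then $\|N\|_{HS}\le1$ and $|\tr N|=|\tr M-\tr M\Sigma|\le1+T$.

\emph{Step 1: a formula for the second derivative.} Let $F=e^{-|x|^2/2-W}\in\mathcal S$. Completing the square gives
\[
\E F(G_A+R^{-1}y)=\det R\cdot e^{-|y|^2/2}\,\E e^{-W(G_\Sigma+Ry)}.
\]
Applying $D_M^2$ in the variable $y$ at $y=0$, we obtain
\begin{equation}\label{tilt}
\E D_B^2F(G_A)=\det R\cdot\E\mathcal L_W(G_\Sigma),
\end{equation}
where $\mathcal L_W(x)=(D_M^2e^w)(0)$ and $w(y)=-|y|^2/2-W(x+Ry)$. Differentiation gives
\[
\mathcal L_W=e^{-W}(\Pi_W-D_N^2W),
\]
where $\Pi_W$ is the value at $y=0$ of
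\[
\big(D_Mw+\ip{M\nabla w}{\nabla w}\big)^2+2\tr\big((M\nabla^2w)^2\big)+4\ip{\nabla^2w\,M\nabla w}{M\nabla w}+4\ip{M\nabla w}{\nabla D_Mw}.
\]
At $y=0$ the ingredients are
\[
\nabla w=-R\nabla W,\quad\nabla^2w=-I-R\nabla^2WR,\quad D_Mw=-\tr M-D_NW,\quad\nabla D_Mw=-R\nabla D_NW.
\]
In particular $\mathcal L_0=1$. Introduce the pointwise seminorm
\[
[W]=|W|+|\nabla W|+\|\nabla^2W\|_{op}+|D_NW|+|\nabla D_NW|.
\]
Since $\|R\|_{op}\le1$ and $|\tr(MHMH')|\le\|M\|_{HS}^2\|H\|_{op}\|H'\|_{op}$, we have the dimension-free bounds
\begin{equation}\label{Pi}
|\Pi_W|\le C(1+[W])^4,\qquad|\Pi_W-\Pi_{\widetilde W}|\le C\big(1+[W]+[\widetilde W]\big)^3[W-\widetilde W].
\end{equation}

\emph{Step 2: pointwise estimates.} Let $\Gamma$ stand for any quantity of the form $\big(\lambda(1+T)(1+|x|)\big)^C$. As $\lambda\ge2$, it absorbs absolute constants. Write $t_j=\ip{x}{v_j}$ and $n_j=\ip{Nv_j}{v_j}$. Because the $v_j$ form two orthonormal bases,
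\[
\sum t_j^2=2|x|^2,\qquad\sum n_j^2\le2,\qquad\Big|\sum b_jv_j\Big|^2\le2\sum b_j^2\quad(b_j\in\R).
\]
For $J\subset[2d]$ let $m_J=\max_{j\in J}|t_j|\le|x|$, with $m_\emptyset=0$. By \eqref{psi},
\begin{gather*}
|\Psi_J|\le C\lambda^3m_J^2|x|^2,\qquad|\nabla\Psi_J|\le C\lambda^3m_J^2|x|,\qquad\|\nabla^2\Psi_J\|_{op}\le C\lambda^3m_J^2,\\
|D_N\Psi_J|=\Big|\sum_{j\in J}\psi''(t_j)n_j\Big|\le C\lambda^3m_J|x|,\qquad|\nabla D_N\Psi_J|=\Big|\sum_{j\in J}\psi'''(t_j)n_jv_j\Big|\le C\lambda^3m_J.
\end{gather*}
The fourth order term $D_N^2\Psi_J=\sum_{j\in J}\psi^{(4)}(t_j)n_j^2$ need not be small, but it is almost non-negative. Altogether,
\begin{equation}\label{Psi}
[\Psi_J]\le\Gamma m_J,\qquad|D_N^2\Psi_J|\le\Gamma,\qquad D_N^2\Psi_J\ge-\Gamma m_J.
\end{equation}
From $D_N|x|^2=2\tr N$, $D_N|x|^4=4|x|^2\tr N+8\ip{Nx}{x}$ and $D_N^2|x|^4=8(\tr N)^2+16\|N\|_{HS}^2$ we also get
\begin{equation}\label{poly}
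\big[|x|^2\big]+\big[|x|^4\big]+\big|D_N^2|x|^4\big|\le\Gamma.
\end{equation}

\emph{Step 3: comparison with a positive definite function.} Let $\sigma_j^2=\ip{\Sigma v_j}{v_j}$, so that $\sum\sigma_j^2=2T$, and choose
\[
J=\{j:\sigma_j^2\ge2\lambda\mu T\}.
\]
Then $\lambda\mu\,\#J\le1$, and $m:=m_{[2d]\setminus J}$ satisfies
\begin{equation}\label{m}
\E\,m(G_\Sigma)^4\le3\sum_{j\notin J}\sigma_j^4\le12\lambda\mu T^2.
\end{equation}
Put $W=V-|x|^2/2$ and $\widetilde W=V_J-|x|^2/2$. By Lemma \ref{V}, both are at least $|x|^2/2$. The same lemma and \eqref{tilt} give $\E\mathcal L_{\widetilde W}(G_\Sigma)\ge0$. Since $W-\widetilde W=\beta|x|^4-\Psi_{[2d]\setminus J}$, the bounds \eqref{Pi}--\eqref{poly} yield
\begin{align*}
\mathcal L_W-\mathcal L_{\widetilde W}&=e^{-W}\big(\Pi_W-\Pi_{\widetilde W}+D_N^2\Psi_{[2d]\setminus J}-\beta D_N^2|x|^4\big)+\big(e^{-W}-e^{-\widetilde W}\big)\big(\Pi_{\widetilde W}-D_N^2\widetilde W\big)\\
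&\ge-\Gamma\,(m+\mu)\,e^{-|x|^2/2}.
\end{align*}
Evaluate at $x=G_\Sigma$, and absorb the powers of $1+|x|$ into a factor $e^{-|x|^2/4}$. By the Cauchy--Schwarz inequality and \eqref{m},
\[
\E\mathcal L_W(G_\Sigma)\ge-\big(\lambda(1+T)\big)^C\mu^{1/4}\big(\E e^{-|G_\Sigma|^2/2}\big)^{1/2}.
\]
As $0\le\Sigma\le I$, we have $\E e^{-|G_\Sigma|^2/2}=\det(I+\Sigma)^{-1/2}\le2^{-T/2}$, which absorbs the powers of $1+T$. Hence $\E\mathcal L_W(G_\Sigma)\ge-\lambda^{C_0}\mu^{1/4}=-\eps$ for an absolute $C_0$. Finally, by \eqref{tilt} and $\mathcal L_0=1$,
\[
\E D_B^2f(G_A)=\det R\cdot\big(\E\mathcal L_W(G_\Sigma)+\eps\big)\ge0.\qedhere
\]
\end{proof}

\subsection{The convex body}
Fix $p<2$ and an exponent $\bar p$ with $\max(p,1)<\bar p<2$. Let $l=-p$ if $p<0$, and $l=1$ otherwise. From now on, constants may depend on $p$. We take $\lambda=d^\delta$, with $\delta=\delta(p)>0$ small and $d$ large. With $f$ as in Proposition \ref{key}, define
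\begin{equation}\label{defK}
\|x\|_K=\mathcal N\Big(t\mapsto\frac{f(tx)}{1+\eps}\Big),\qquad x\ne0.
\end{equation}

\begin{lemma}\label{body}
If $\delta$ is small enough and $d$ is large enough, then $\|\cdot\|_K$ is a norm, and:
\begin{enumerate}
\item[(1)] $c|x|\le\|x\|_K\le C\sqrt\lambda\,|x|$ for all $x$;
\item[(2)] $\|v_j\|_K\le C\lambda^{1-1/\bar p}$ for all $j$;
\item[(3)] $\E\|Z/\sqrt d\|_K^{-l}\le C\lambda^{-l/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first replace $f$ by a log-concave function that defines the same body. Fix smooth functions $b_0,b_1\ge0$ on $[0,\infty)$ that vanish on $[1,\infty)$, with $b_0=1$ and $b_1=0$ near $0$, and $b_1\not\equiv0$. Let $b(t)=b_0(\sqrt\lambda t)+\alpha b_1(\sqrt\lambda t)$, where $\alpha$ is determined by
\begin{equation}\label{mellin}
\int_0^\infty\big(b(t)-e^{-t^2/2}\big)t^{-p-1}dt=0.
\end{equation}
The substitution $s=\sqrt\lambda t$ shows that $|\alpha|\le\lambda^C$. Put
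\[
g(x)=\frac{e^{-V(x)}+\eps b(|x|)}{1+\eps}=\frac{e^{-V(x)}(1+F(x))}{1+\eps},\qquad F(x)=\eps b(|x|)e^{V(x)}.
\]
On the ball $|x|\le\lambda^{-1/2}$ we have $V\le2$ and $|\nabla V|+\|\nabla^2V\|_{op}\le C\lambda$. Therefore $|F|$ and $\|\nabla^2F\|_{op}$ are everywhere at most $\eps\lambda^C=\lambda^{C_0+C}d^{-1/12}$. For small $\delta$ and large $d$ this is at most $1/2$, and then $\nabla^2\log(1+F)\le I$. By Lemma \ref{V}, $\nabla^2(-\log g)\ge2I$. So $g$ is log-concave and $g\le e^{-|x|^2}$. By \eqref{Nint} and \eqref{mellin}, $\|x\|_K=\mathcal N(t\mapsto g(tx))$, and this is a norm by Section \ref{ballbodies}.

The three estimates use \eqref{Nprop}. The lower bound in (1) comes from $g\le e^{-|x|^2}$. For the upper bounds, note that $f/(1+\eps)\ge e^{-V}$. If $|\theta|=1$, then $V(t\theta)\le2s^2+s^4$ with $s=\sqrt\lambda t$, which gives (1). For (2), with $s=\lambda^{1-1/\bar p}t\ge t$,
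\[
V(tv_j)\le\frac{\log\cosh\lambda t}\lambda+\frac32t^2+t^4\le\min(t,\lambda t^2)+\frac32t^2+t^4\le s^{\bar p}+\frac32s^2+s^4.
\]

For (3), let $\theta$ be uniform on the sphere. Then $\E\sum_j\ip{\theta}{v_j}^4\le6/d$, so $\sum_j\ip{\theta}{v_j}^4\le1/\lambda$ outside an event of probability at most $6\lambda/d$. For such $\theta$, the bound $\psi(t)\le\lambda^3t^4/12$ gives $V(\theta/\sqrt\lambda)\ge\frac12-\frac1{12}$, and hence $g(\theta/\sqrt\lambda)\le e^{-1/3}$. By log-concavity, $g(t\theta)\le\min(1,e^{(1-\sqrt\lambda t)/3})$ for all $t\ge0$, so $\|\theta\|_K\ge c\sqrt\lambda$. Using (1) on the exceptional event, we find, for small $\delta$,
\[
\E\|\theta\|_K^{-l}\le C\big(\lambda^{-l/2}+\lambda/d\big)\le2C\lambda^{-l/2}.
\]
It remains to note that $|Z|$ is independent of $Z/|Z|$, and that $\E|Z/\sqrt d|^{-l}\to1$ as $d\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmG}]
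(a) Let $h=h_{K,p}$. By \eqref{Nint} and \eqref{defK},
\[
\Phi_h(A)=\omega_p(1)+c_p\int_0^\infty\Big(\frac{\Phi_f(t^2A)}{1+\eps}-\mathbf 1_{\{t<1\}}\Big)t^{-p-1}dt.
\]
The interchange of integrals is justified by the constant sign of the integrand on each of $(0,1)$ and $(1,\infty)$, and the integral converges because $-d<p<2$. By Proposition \ref{key}, $\Phi_h$ is convex. So the positive $1$-homogeneous function $A\mapsto\|G_A\|_{K,p}^2$ has convex superlevel sets, and is therefore concave.

If $X=\mathbf A^{1/2}Z$ has finite second moment, then $H_X(a)=\E\Phi_h(\sum a_i\mathbf A_i)\in(-\infty,\infty]$, where the $\mathbf A_i$ are independent copies of $\mathbf A$. Jensen's inequality gives
\[
\Phi_h(\E\mathbf A)\le H_X(a)\le\E\Phi_h(\mathbf A),
\]
which is \eqref{khin}.

(b) Embeddability is invariant under linear maps. So suppose that $\|\cdot\|_L\le\|\cdot\|_K\le D\|\cdot\|_L$ and that $(\R^d,\|\cdot\|_L)$ embeds in $L_p$. By definition, or by (E3), the Fourier transform of $\|\cdot\|_L^{-l}$ is positive. Let $k=\lceil l\kappa^{-1}\log\lambda\rceil$ and
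\[
Y=\sum_{i=1}^kz_iv_{j_i}+\frac Z{\sqrt{\lambda d}},
\]
where the $z_i$ are standard Gaussian variables, the $j_i$ are uniform on $[2d]$, and everything is independent. The density of $Y$ is a finite mixture of Gaussian densities. By \eqref{spread},
\[
\varphi_Y(\xi)=e^{-|\xi|^2/(2\lambda d)}\,\E e^{-\frac12\sum_i\ip{v_{j_i}}{\xi}^2}\le e^{-\kappa|\xi|^2/(2d)}+(1-\kappa)^ke^{-|\xi|^2/(2\lambda d)}.
\]
Integrate against the Fourier transform of $\|\cdot\|_L^{-l}$, and use homogeneity and Lemma \ref{body}(3):
\[
\E\|Y\|_L^{-l}\le\big(\kappa^{-l/2}+(1-\kappa)^k\lambda^{l/2}\big)\,\E\|Z/\sqrt d\|_L^{-l}\le CD^l\lambda^{-l/2}.
\]
On the other hand, Lemma \ref{body}(1) and (2) give $\E\|Y\|_K\le C\lambda^{1-1/\bar p}\log\lambda$, while $\E\|Y\|_L^{-l}\ge(\E\|Y\|_K)^{-l}$ by Jensen's inequality. Hence
\[
D\ge c\,\frac{\lambda^{1/\bar p-1/2}}{\log\lambda}.
\]
Since $\bar p<2$ and $\lambda=d^\delta$, this is at least $d^{c(p)}$ for large $d$.
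\end{proof}

\section{Final Remarks}

\subsection{Other weights}
Theorem 3.3 of \cite{Mal} also covers the weights $a_i^{1/q}$. For $q<2$ its converse is easier than Theorem \ref{thmh}, because heavy tails leave more room for perturbations.

\begin{proposition}
Let $0<q<2$, and let $h$ be even, bounded and continuous. Suppose that $\E h(a_1^{1/q}X_1+a_2^{1/q}X_2)$ is Schur convex on $\Delta^1$ whenever $\varphi_X$ is positive and integrable and all the functions $r\mapsto\varphi_X(r^{1/q}\xi)$ are log-convex. Then $h$ is the sum of a constant and a positive definite function. The same holds with ``Schur concave'' and ``log-concave''.
\end{proposition}

\begin{proof}
Let $b\ge0$ be smooth and even on the sphere. Let $w$ be smooth on $[0,\infty)$, vanish near $0$, and satisfy $0\le w''\in C_c^\infty(0,\infty)$. For $t\in[0,1]$ put
\[
u_t(\xi)=b(\xi/|\xi|)\big(w(t|\xi|^q)+w((1-t)|\xi|^q)\big),\qquad\varphi(\xi)=e^{-|\xi|^q}.
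\]
As $\eps\to0$, $(e^{\eps u_t}-1)\varphi/\eps\to u_t\varphi$ in $\mathcal S$. The stable density with characteristic function $\varphi$ is at least $c(1+|x|)^{-d-q}$, by \cite{BG}. So $e^{\eps u_1}\varphi$ is a characteristic function for small $|\eps|$. It satisfies the log-convexity condition for $\eps>0$ and the log-concavity condition for $\eps<0$. The weighted sum with $a=(t,1-t)$ has characteristic function $e^{\eps u_t}\varphi$.

Either hypothesis thus gives $\ip{\hat h}{(u_t-u_{1/2})\varphi}\ge0$. Divide by $(t-\frac12)^2$ and let $t\to\frac12$ to obtain
\[
\ip{\hat h}{b(\xi/|\xi|)\,|\xi|^{2q}w''(|\xi|^q/2)\,\varphi}\ge0.
\]
Every even non-negative test function on $\R^d\setminus\{0\}$ is a limit of sums of such products, as one sees by mollifying in polar coordinates. So $\hat h\ge0$ off the origin, and Lemma \ref{bounded} applies.
\end{proof}

\subsection{Cotype $2$ is not enough}
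In a space of cotype $2$, one has $\E\|X\|\le C\,\E\|G_X\|$ for every centered $X$ with finite second moment (see \cite[Chapter 9]{LT}). In view of Theorem \ref{thmG}, one might expect that a renorming always makes the constant equal to $1$ for Gaussian mixtures. The spaces $\ell_2^n(\ell_1^n)$, whose cotype $2$ constants are bounded, show that this is false. The obstruction is an inequality of Kwapie\'n--Sch\"utt type \cite{KS}, which we derive by the correlation gap argument for submodular functions (cf. \cite{ADSY}).

\begin{proposition}
If a norm on $\R^{n\times n}$ satisfies $\E\|X\|\le\E\|G_X\|$ for all Gaussian mixtures with finite second moment, then its Banach--Mazur distance to $\ell_2^n(\ell_1^n)$ is at least $\sqrt n/4$.
\end{proposition}

\begin{proof}
The hypothesis is linearly invariant, and says that $\Phi(A)=\E\|G_A\|$ is concave. Let $(e_\alpha)$ be the standard basis. By the heat equation, the mixed derivative of $\Phi$ in the directions $e_\alpha\otimes e_\alpha$ and $e_{\alpha'}\otimes e_{\alpha'}$ equals its second derivative in the direction $\frac12(e_\alpha\otimes e_{\alpha'}+e_{\alpha'}\otimes e_\alpha)$, so it is non-positive. Hence the increasing set function $F(U)=\E\|\sum_{\alpha\in U}z_\alpha e_\alpha\|$, with $z_\alpha$ independent standard Gaussians, is submodular.

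Let the random set $U$ contain each index independently with probability $1/n$. Let $U_\alpha$ be the part of $U$ that precedes $\alpha$ in a fixed order, and let $I_1,\ldots,I_n$ be the rows. Then
\begin{align*}
\E F(U)&=\frac1n\sum_\alpha\E\big[F(U_\alpha\cup\{\alpha\})-F(U_\alpha)\big]\ge\frac1n\sum_\alpha\E\big[F(U\cup\{\alpha\})-F(U)\big]\\
&\ge\frac1n\sum_{j=1}^n\E\big[F(U\cup I_j)-F(U)\big]\ge\frac1n\sum_{j=1}^nF(I_j)-\E F(U).
\end{align*}
For the norm of $\ell_2^n(\ell_1^n)$ one has $F(I_j)=n\sqrt{2/\pi}$ and $\E F(U)\le\sqrt{2n}$. So the distance is at least $\sqrt n/(2\sqrt\pi)\ge\sqrt n/4$.
\end{proof}

We do not know an isomorphic description of the spaces that satisfy \eqref{khin} for all Gaussian mixtures, nor the best exponent $c(p)$ in Theorem \ref{thmG}.

\begin{thebibliography}{KKYY07}

\bibitem[ADSY12]{ADSY} S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Price of correlations in stochastic optimization. \emph{Oper. Res.} 60 (2012).

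\bibitem[Bal88]{Ba88} K. Ball. Logarithmically concave functions and sections of convex sets in $\R^n$. \emph{Studia Math.} 88 (1988).

\bibitem[Bal97]{Ba97} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge Univ. Press, 1997.

\bibitem[BBH+12]{BBH} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. \emph{Proc. STOC}, 2012.

\bibitem[BC02]{BC} A. Baernstein II and R. Culverhouse. Majorization of sequences, sharp vector Khinchin inequalities, and bisubharmonic functions. \emph{Studia Math.} 152 (2002).

\bibitem[BG60]{BG} R. M. Blumenthal and R. K. Getoor. Some theorems on stable processes. \emph{Trans. Amer. Math. Soc.} 95 (1960).

\bibitem[BN02]{BN} F. Barthe and A. Naor. Hyperplane projections of the unit ball of $\ell_p^n$. \emph{Discrete Comput. Geom.} 27 (2002).

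\bibitem[EG24]{EG} A. Eskenazis and L. Gavalakis. On the entropy and information of Gaussian mixtures. \emph{Mathematika} 70 (2024); arXiv:2308.15997.

\bibitem[ENT18]{ENT} A. Eskenazis, P. Nayar and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. \emph{Ann. Probab.} 46 (2018).

\bibitem[GKS99]{GKS} R. J. Gardner, A. Koldobsky and T. Schlumprecht. An analytic solution to the Busemann--Petty problem on sections of convex bodies. \emph{Ann. of Math.} 149 (1999).

\bibitem[GV64]{GV} I. M. Gelfand and N. Ya. Vilenkin. \emph{Generalized Functions, Vol. 4}. Academic Press, 1964.

\bibitem[GZ98]{GZ} R. J. Gardner and G. Zhang. Affine inequalities and radial mean bodies. \emph{Amer. J. Math.} 120 (1998).

\bibitem[Haa81]{Haa} U. Haagerup. The best constants in the Khintchine inequality. \emph{Studia Math.} 70 (1981).

\bibitem[Kas77]{Kas} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41 (1977).

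\bibitem[KKYY07]{KKYY} N. J. Kalton, A. Koldobsky, V. Yaskin and M. Yaskina. The geometry of $L_0$. \emph{Canad. J. Math.} 59 (2007).

\bibitem[Kol98]{Kol98} A. Koldobsky. An application of the Fourier transform to sections of star bodies. \emph{Israel J. Math.} 106 (1998).

\bibitem[Kol05]{Kol05} A. Koldobsky. \emph{Fourier Analysis in Convex Geometry}. Amer. Math. Soc., 2005.

\bibitem[KS85]{KS} S. Kwapie\'n and C. Sch\"utt. Some combinatorial and probabilistic inequalities and their application to Banach space theory. \emph{Studia Math.} 82 (1985).

\bibitem[Lan26]{Lan} D. Langharst. Convexity of radial mean bodies via an extension of Ball's bodies. arXiv:2603.14134, 2026.

\bibitem[LT91]{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Mal25]{Mal} A. Malliaris. Monotonicity of functionals associated to product measures via their Fourier transform and applications. arXiv:2504.06172, 2025.

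\bibitem[MNT19]{MNT} M. Madiman, P. Nayar and T. Tkocz. Two remarks on generalized entropy power inequalities. arXiv:1904.02314, 2019.

\end{thebibliography}

\end{document}
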